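# Finitely Many Bases Suffice for Random Search with No Fixed Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's allocation problem divides $m$ kinds of search effort among $n$ regions when the length of the search is known. We replace the known length by a random one, or by any increasing cost of delay. For a stationary target, exponential detection and constant supplies of effort, some optimal plan has at most $n!\,(mn^2)^{n-1}$ phases. Each phase uses a constant allocation on a forest, taken from a finite list that depends on neither the target distribution nor the cost. When the mean time to detection is minimized, the last phase is lexicographically max-min, and there is a family of problems requiring $\frac12(m/2n)^{n/2-1}$ phases.

## 1. Introduction

The subject of this paper is the following problem, called P($\nu$):

$$\text{minimize}\quad \int_{[0,\infty)}\sum_{j=1}^n V_j\,e^{-y_j(t)}\,\nu(dt)$$

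$$\text{subject to}\quad y_j(t)=\int_0^t u_j(s)\,ds,\qquad u_j(t)=\sum_{i=1}^m E(i,j)\,x_{ij}(t),$$

$$\sum_{j=1}^n x_{ij}(t)=b_i,\qquad x_{ij}(t)\ge 0 .$$

Throughout, $V_j>0$, $b_i>0$ and $E(i,j)\ge0$, and every row and column of $E$ has a positive entry. The measure $\nu$ is finite on bounded sets. A matrix $x$ satisfying the last line is an "allocation", and $u$ is its "rate vector". A measurable allocation $x(t)$ is a "plan". A plan has $N$ "phases" if $[0,\infty)$ splits into $N$ intervals on each of which it is constant.

In search terms, a stationary target lies in region $j$ with probability proportional to $V_j$, and effort of type $i$ arrives at rate $b_i$. The integrand is proportional to the probability that random search has failed up to time $t$. A point mass $\nu$ gives the exponential case of problem P1 in Washburn (1989, 1995). Any other probability measure describes a search that is called off at a random time. Lebesgue measure gives the mean time to detection, and $\nu=dc$ gives the expectation of an increasing cost $c$ of that time.

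Washburn, like Einbu (1984), obtains finite methods for a fixed deadline. His methods rest on the fact that one of finitely many forests, called bases, carries an optimal solution. We ask whether this finiteness survives when the deadline is removed.

For $m=1$ it does. A single plan with at most $n$ phases is optimal for all deadlines at once, and hence for every $\nu$ (Stone (1975), chapter 2). No such plan need exist for $m=2$. Let $E$ have rows $(1,1)$ and $(1,0)$, with $b=(1,2)$ and $V=(e^3,1)$. Deadline 1 requires one unit of type 1 effort in region 1, whereas deadline 3 requires none there.

P($\nu$) is therefore a true control problem, and rows may be indifferent between columns over whole intervals. Convex problems with such singular intervals can require infinitely many switches (Fuller's phenomenon; see Zelikin and Borisov (1994)). Finiteness is known for certain continuous programs with a linear objective and piecewise analytic data (Pullan (1995)). We know of no finiteness result for P($\nu$) with several unlike resources.

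We prove a bound on the number of phases that involves only $m$ and $n$. Section 2 shows that only finitely many rate vectors can occur. Section 3 shows that these vectors, suitably reordered, increase lexicographically in time. Sections 4 and 5 identify the last phase for the mean time criterion and show that the exponent in the bound must grow linearly with $n$. The results are structural: we give no algorithm for the switching times.

## 2. Level Allocations

**Definition:** P($\nu$) is **smooth** if $\nu(dt)=\omega(t)\,dt$ with $\omega$ positive and twice continuously differentiable, and some plan has finite cost.

Lebesgue measure gives a smooth problem, since some allocation has all rates positive. For a plan of finite cost in a smooth problem, define the multipliers

$$w_j(t)=\int_t^\infty V_je^{-y_j(s)}\omega(s)\,ds,\qquad \lambda_i(t)=\max_j w_j(t)E(i,j).$$

All of them are positive.

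**Theorem 1:** A smooth problem has an optimal plan, and all optimal plans have the same $y$. In an optimal plan, for almost every $t$,

$$x_{ij}(t)>0\quad\text{implies}\quad w_j(t)E(i,j)=\lambda_i(t). \tag{1}$$

**Proof:** The cumulative allocations $\int_0^t x_{ij}$ of all plans have a common Lipschitz constant. A minimizing sequence therefore has a subsequence along which they converge locally uniformly. The limit comes from a plan, which is optimal by Fatou's lemma. Uniqueness of $y$ follows from strict convexity.

Let $x$ be optimal and fix $T$. Let $\hat x$ agree with $x$ after $T$, and before $T$ put all of row $i$ on the first column attaining $\lambda_i(t)$. The two plans have boundedly different $y$, so the cost of $x+\theta(\hat x-x)$ may be differentiated under the integral. By Fubini's theorem its derivative at $\theta=0$ is

$$-\int_0^T\sum_{i,j}\bigl(\lambda_i-w_jE(i,j)\bigr)x_{ij}\,dt .$$

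This cannot be negative, and every summand is nonnegative, so (1) follows. QED

For any vector $w>0$, let $G(w)$ be the bipartite graph joining each row $i$ to the columns that maximize $w_jE(i,j)$.

**Definition:** An allocation is **level** if, for some $w>0$, it is supported on $G(w)$ and all columns in the same component of $G(w)$ have the same rate. Its rate vector is then a **level vector**.

The set of level vectors depends only on $E$ and $b$.

Along an optimal plan of a smooth problem, put

$$z_j=-\ln w_j,\qquad r_j=z_j'=\omega V_je^{-y_j}/w_j,\qquad \kappa=\omega'/\omega .$$

Each $r_j$ is positive and locally Lipschitz. Logarithmic differentiation gives

$$r_j'=r_j\,(r_j-u_j+\kappa)\quad\text{almost everywhere.} \tag{2}$$

When $\omega=1$, the number $1/r_j(t)$ is the mean remaining search time, given that the target is in region $j$ and has not yet been found.

We will repeatedly use the following fact.

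**(F)** Two functions have equal derivatives at almost every point where they are equal and both differentiable.

Indeed, the derivatives agree at every such point that is not isolated in the coincidence set, and the isolated points are countable.

**Theorem 2:**

a) There are at most $(mn^2)^{n-1}$ level vectors. Each is produced by an allocation whose support is a forest.

b) In an optimal plan of a smooth problem, $u(t)$ is a level vector for almost every $t$.

**Proof of part a):** Take a component of $G(w)$ with row set $R$ and column set $C$. On its edges $w_jE(i,j)=\lambda_i$, so $\sum_{C}w_ju_j=\sum_R\lambda_ib_i$. This is Washburn's balance equation. The common rate in the component is thus $\sum_R\lambda_ib_i/\sum_Cw_j$. The edges of a component determine its multipliers up to a common factor, so $G(w)$ determines the level vector.

The graph is in turn determined by the signs of the expressions $z_j-z_k-\ln(E(i,j)/E(i,k))$, where $z=-\ln w$, $j<k$ and both entries of $E$ are positive. These are $p\le mn(n-1)/2$ affine functions of the $n-1$ variables $z_j-z_n$.

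Let $s(p,d)$ be the largest number of sign patterns of $p$ nonconstant affine functions of $d$ variables. A new function splits a sign class only if the class meets its zero hyperplane, and then into at most three parts. Hence $s(p,d)\le s(p-1,d)+2s(p-1,d-1)$, and by induction $s(p,d)\le(2p+1)^d$. Since $2p+1\le mn^2$, the count follows.

In the variables $\lambda_ix_{ij}$, the allocations on $G(w)$ that produce $u$ are the feasible points of a transportation problem with supplies $\lambda_ib_i$ and demands $w_ju_j$. An extreme point of that problem has no cycles.

**Proof of part b):** Whenever $j$ and $k$ have a common neighbor in $G(w(t))$, the difference $z_j-z_k$ equals one of finitely many constants. By (F), $r_j=r_k$ at almost all such times. By (F) again, $r_j'=r_k'$ at almost all of those, and (2) gives $u_j=u_k$. Together with (1), this makes $x(t)$ level. QED

## 3. The Lexicographic Argument

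Theorem 2 does not prevent a plan from alternating infinitely often among level vectors. To exclude this we need a quantity that only moves one way, as in the lexicographic proof that the Simplex Method terminates (Dantzig, Orden, and Wolfe (1955)).

Sort the numbers $r_j(t)$ as $r_{(1)}\le\dots\le r_{(n)}$, and let $U(t)=(U_1,\dots,U_n)$ list the rates $u_j(t)$ in that same order. When $\omega=1$, this lists the regions from the longest remaining search time to the shortest. The $r_{(l)}$ are locally Lipschitz. By (F) and (2), for almost every $t$ the vector $U$ does not depend on how ties are broken, and

$$r_{(l)}'=r_{(l)}\,(r_{(l)}-U_l+\kappa). \tag{3}$$

**Theorem 3:** In an optimal plan of a smooth problem, $U(t)$ is lexicographically nondecreasing outside a null set of times.

The idea is that effort only moves toward columns with smaller $r_j$, and that when two of the $r_j$ cross, the one passing below has the larger rate. We cannot yet assume that such events are isolated, so the proof uses difference quotients.

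**Proof:** Fix $T$. On $[0,T+1]$ the functions $w_j$, $\lambda_i$, $r_j$ and $\kappa$ are Lipschitz. There the $r_j$ lie between positive constants $r_-$ and $r_+$, and the ratios $a_j=w_j/r_j$ lie between positive constants $a_-$ and $a_+$.

Let $\bar u$ be the largest entry of any level vector, and let $g$ be the smallest positive difference between two such entries. If there is no positive difference, there is nothing to prove. Fix $\varepsilon\in(0,\frac12]$ with

$$2\varepsilon n a_+\le a_-,\qquad 4\varepsilon r_+\bar u\le r_-g. \tag{4}$$

For $0<\delta\le1$ and $t\in[0,T]$, write $\Delta\phi(t)=\phi(t+\delta)-\phi(t)$ and $D_j=\Delta z_j$. Constants called $C$, and those implied by $O(\delta)$, do not depend on $t$ or $\delta$. Each $D_j$ has a Lipschitz derivative, and by (2)

$$D_j''=-r_j\,\Delta u_j+O(\delta)\quad\text{almost everywhere.} \tag{5}$$

*Step 1: effort moves toward small $D_j$.* Suppose that (1) holds at $t$ and at $t+\delta$. If $x_{ij}(t)>0$ and $x_{ik}(t+\delta)>0$, then

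$$w_j(t)E(i,j)\ge w_k(t)E(i,k),\qquad w_k(t+\delta)E(i,k)\ge w_j(t+\delta)E(i,j).$$

Both entries of $E$ are positive, so multiplying these gives $D_k(t)\le D_j(t)$.

Let $S$ be any set of the form $\{j: D_j(t)\le\theta\}$. A row that puts anything on $S$ at time $t$ puts everything on $S$ at time $t+\delta$. Hence $\sum_{j\in S}\Delta x_{ij}\ge0$ for every $i$. At both times, (1) gives

$$\sum_{j\in S}w_ju_j=\sum_i\lambda_i\sum_{j\in S}x_{ij}.$$

The multipliers change by $O(\delta)$, so $\sum_{S}w_j\,\Delta u_j\ge-C\delta$. By (5), for almost every $t$ and all such $S$,

$$\sum_{j\in S}a_jD_j''\le C\delta. \tag{6}$$

*Step 2: a nearly concave function.* For a permutation $\sigma$ let $\psi_\sigma=\sum_l\varepsilon^lD_{\sigma(l)}$, and let $\psi=\min_\sigma\psi_\sigma$. The minimum is attained exactly by the permutations that sort the $D_j$ in increasing order.

At a given $t$, group the columns into classes $J_1,J_2,\dots$ of equal $D_j$, in increasing order. By two applications of (F), for almost every $t$ the numbers $D_j''$ have a common value $d_h$ on each class $J_h$. Let $A_h=\sum_{J_h}a_j$, and let $e_h$ be the sum of $\varepsilon^l$ over the positions occupied by $J_h$.

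We have $e_{h+1}\le2\varepsilon e_h$, so by (4) the ratios $e_h/A_h$ are nonincreasing. They are also positive and at most $1/a_-$. By (6), every partial sum of the sequence $A_hd_h$ is at most $C\delta$. Summation by parts now gives, for every minimizing $\sigma$,

$$\psi_\sigma''=\sum_h\frac{e_h}{A_h}\,A_hd_h\le C\delta. \tag{7}$$

Since $\psi$ is a minimum of finitely many functions with Lipschitz derivatives, it is a concave function plus a quadratic. Its right derivative $\psi'$ is therefore differentiable almost everywhere, and $\psi'(t)-\psi'(s)\le\int_s^t\psi''$ for $s<t$. By two more applications of (F), $\psi''=\psi_\sigma''$ almost everywhere on $\{\psi=\psi_\sigma\}$. Thus (7) shows that $\psi/\delta-Ct^2/2$ is concave.

As $\delta\to0$ we have $D_j/\delta\to r_j$. Consequently

$$\sum_l\varepsilon^lr_{(l)}(t)-Ct^2/2\quad\text{is concave on }[0,T]. \tag{8}$$

*Step 3: from near concavity to exact monotonicity.* Differentiate (8) using (3). Apart from $U$, everything in the result is Lipschitz. So for $s<t$ outside a null set,

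$$\sum_l\varepsilon^lr_{(l)}(s)\bigl(U_l(t)-U_l(s)\bigr)\ge-C(t-s). \tag{9}$$

By Theorem 2, we may assume that $U(s)$ and $U(t)$ are permutations of level vectors. Suppose that $U(t)$ is lexicographically smaller than $U(s)$, with the first difference in position $l$. By (4), the left side of (9) is then at most

$$-\varepsilon^l(r_-g-2\varepsilon r_+\bar u)\le-\varepsilon^nr_-g/2 .$$

This contradicts (9) when $t-s$ is below a fixed positive number. Any two times in $[0,T]$ outside the null set can be joined by steps that short, through times outside the null set. Since $T$ was arbitrary, the theorem follows. QED

**Theorem 4:** Under the assumptions of Section 1, P($\nu$) has an optimal plan with at most $n!\,(mn^2)^{n-1}$ phases, each using a level allocation supported on a forest.

**Proof:** First let the problem be smooth. By Theorem 2, $U$ takes at most $N=n!\,(mn^2)^{n-1}$ values outside a null set. By Theorem 3, $[0,\infty)$ splits into at most $N$ intervals on each of which $U$ is constant almost everywhere.

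Inside one such interval the $r_{(l)}$ are classical solutions of (3). If $r_{(l)}$ and $r_{(l+1)}$ meet at an interior time, their derivatives agree there, because their difference does not change sign. Then $U_l=U_{l+1}$, and the two solutions coincide throughout the interval. Distinct curves $r_{(l)}$ are therefore disjoint, and each continuous function $r_j$ follows just one of them. Comparing (2) with (3) shows that $u_j$ is constant. On each interval we may now use the forest allocation of Theorem 2a without changing $y$.

For general $\nu$ we pass to a limit. Restrict $\nu$ to $[0,k]$, convolve it with a smooth probability density on $[0,\eta]$, and add $\eta e^{-t}dt$. The result $\nu_k$ defines a smooth problem. The integrands of all plans are uniformly bounded and uniformly Lipschitz. We can therefore choose $\eta>0$ so that the $\nu_k$-cost of every plan is within $1/k$ of its $\nu$-cost on $[0,k]$.

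Take optimal plans for the $\nu_k$ of the form just obtained, using one fixed allocation for each level vector. Along a subsequence, the sequence of allocations is always the same and the switching times converge in $[0,\infty]$. The limit plan has at most $N$ phases, and $y$ converges locally uniformly.

For $k\ge T$, the $\nu$-cost on $[0,T]$ of the $k$th plan exceeds the full $\nu$-cost of any other plan by at most $2/k$. Letting $k\to\infty$ and then $T\to\infty$ shows that the limit plan is optimal. QED

## 4. The Last Phase

Since there are finitely many phases, the last one begins at a finite time and continues forever. For the mean time criterion, and for an exponentially distributed deadline, it can be found without knowing $V$.

**Definition:** A rate vector is **lexicographically max-min** if, with its entries sorted in increasing order, it is lexicographically at least as large as every other rate vector so sorted.

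This criterion is familiar from network flows (Megiddo (1974)).

**Theorem 5:** Let $\nu(dt)=e^{-\gamma t}dt$ with $\gamma\ge0$. After a finite time, the rate vector of every optimal plan is almost everywhere equal to the unique lexicographically max-min rate vector.

**Proof:** The problem is smooth, so by Theorems 1 and 4 all optimal plans end with the same constant rate vector $u$. From then on $w_j(t)$ is a positive multiple of $e^{-(u_j+\gamma)t}$.

Let $\rho_1<\rho_2<\cdots$ be the distinct entries of $u$, and let $C_h$ be the set of columns with rate $\rho_h$. Let $R_h$ be the set of rows that have a positive entry in $C_h$ but in no earlier class. Choose a large $t$ at which (1) holds. At that time the rows of $R_h$ work only on $C_h$, so

$$\rho_h\sum_{C_h}w_j=\sum_{R_h}\lambda_ib_i. \tag{10}$$

Let $x'$ be an allocation whose sorted rate vector $u'$ is lexicographically at least as large as that of $u$. We show by induction on $h$ that $u'=u$ on $C_h$ and that $x'$ spends all of $R_h$ there.

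Assume this for the earlier classes. Then $u_j'\ge\rho_h$ on all remaining columns, since otherwise the sorted $u'$ would be smaller. Moreover, only $R_h$ can contribute to $C_h$. Hence

$$\rho_h\sum_{C_h}w_j\le\sum_{C_h}w_ju_j'\le\sum_{i\in R_h}\lambda_i\sum_{j\in C_h}x'_{ij}\le\sum_{R_h}\lambda_ib_i .$$

By (10) equality holds throughout, which completes the induction. Thus $u'=u$. QED

Consider the $3\times4$ problem in Figure 1 of Washburn (1989). It has $b=(3,2,1)$ and rows $(1,2,3,4)$, $(3,2,2,1)$ and $(.0004,1,.0004,1)$. The multipliers $w=(4,6,4,3)$ and $\lambda=(12,12,6)$ support the allocation

$$x_{12}=\tfrac{25}{34},\quad x_{13}=\tfrac{22}{17},\quad x_{14}=\tfrac{33}{34},\quad x_{21}=\tfrac{22}{17},\quad x_{22}=\tfrac{12}{17},\quad x_{32}=1 .$$

All four rates equal $66/17$, so this allocation is lexicographically max-min. For every positive target distribution, a search minimizing the mean time to detection reaches exactly these rates in finite time.

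## 5. Problems with Many Phases

For fixed $n$, the bound of Theorem 4 is a polynomial in $m$ of degree $n-1$. We now show that the degree cannot be less than $n/2-1$ for even $n$. The construction multiplies the number of switches at each of several tiers, in the spirit of Zadeh's (1973) bad networks. It does so by the familiar device of composing sawtooth functions.

**Theorem 6:** Let $\nu$ be Lebesgue measure, let $k\ge1$, and let $K\ge3$ be odd. There is a problem with $n=2k+2$ and $m=2+2k(2K-1)$ in which every optimal plan has at least

$$\tfrac12K^k\ \ge\ \tfrac12\,(m/2n)^{n/2-1}$$

phases.

**Proof:** Write $K=2q+1$ and $M=4q+1$.

*Tiers.* Tier $l$, for $0\le l\le k$, consists of two columns $A_l$ and $B_l$. Each column of tier $l\ge1$ owns $M$ rows. Each of these rows has a "leader" in tier $l-1$ and an "offset". With $g=K^{-l}$, the rows of $A_l$ are as follows:

- $2q+1$ rows with leader $A_{l-1}$ and offsets $sg$, for integers $|s|\le q$;
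- $2q$ rows with leader $B_{l-1}$ and offsets $(s+\frac12)g$, for integers $-q\le s<q$.

The rows of $B_l$ are the same with the two leaders interchanged.

Define functions $\xi_j$ on $[0,1]$, starting from $\xi_{A_0}=t-\frac12$ and $\xi_{B_0}=0$. For a later column $j$, let $\xi_j$ be the median over its $M$ rows of $\xi_{\text{leader}}+\text{offset}$. Put $d_l=\xi_{A_l}-\xi_{B_l}$.

Let $S(v)$ be the median of the numbers $v+s$ (for $|s|\le q$) and $s+\frac12$ (for $-q\le s<q$). This is an odd function, so

$$d_l=g\,W(d_{l-1}/g),\qquad\text{where } W(v)=2S(v)-v .$$

For $|v|\le K/2$ and integer $h$, counting the numbers on each side shows that

$$S(v)=v-h\ \text{ on }[2h-\tfrac12,\,2h+\tfrac12],\qquad S(v)=h+\tfrac12\ \text{ on }[2h+\tfrac12,\,2h+\tfrac32].$$

So as $v$ crosses $[-K/2,K/2]$, $W(v)$ crosses $[-\frac12,\frac12]$ exactly $K$ times. By induction, $d_k$ takes the values $\pm K^{-k}/2$ alternately at $K^k+1$ times in $[0,1]$.

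*Data.* Let $\varepsilon>0$ be small, and let all $b_i=1$. Implied constants below depend only on $K$ and $k$.

Two additional rows serve tier 0. One has the single positive entry $1+\varepsilon$, in column $A_0$. The other has the single positive entry $1$, in column $B_0$. A row $i$ owned by $j$, with leader $a$ and offset $c$, has two positive entries:

$$E(i,j)=2/M,\qquad E(i,a)=(2/M)\,\varepsilon^2e^{-\varepsilon c}.$$

Let $V_{A_0}=e^{3\varepsilon/2}$ and $V_{B_0}=1$, and let $V_j=\varepsilon^{2l}e^{-\varepsilon\xi_j(0)}$ in tier $l\ge1$.

Take an optimal plan, and put $Z_j=z_j+2l\ln\varepsilon$ in tier $l$. By (1), a row works entirely on its owner $j$ when $Z_j<Z_a+\varepsilon c$, and entirely on its leader when $Z_j>Z_a+\varepsilon c$. The rate that a column receives as a leader is $O(\varepsilon^2)$.

Here $\kappa=0$, $z_j(0)=\ln r_j(0)-\ln V_j$, and

$$1/r_j(t)=\int_t^\infty e^{-(y_j(s)-y_j(t))}ds. \tag{11}$$

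By (11), any constant upper or lower bound on $u_j$ over $[t,\infty)$ also bounds $r_j(t)$.

*Claim.* For every column $j$,

$$|r_j-1|\le2\varepsilon\ \text{ on }[0,\infty),\qquad Z_j=t+\varepsilon\xi_j+O(\varepsilon^2)\ \text{ on }[0,1]. \tag{12}$$

In tier 0, (11) gives $r_{A_0}=1+\varepsilon+O(\varepsilon^2)$ and $r_{B_0}=1+O(\varepsilon^2)$, and (12) follows by integration.

Suppose (12) holds in the tier before that of $j$. Let $\zeta(t)$ be the median of the thresholds $Z_a+\varepsilon c$ of the rows of $j$. All difference quotients of $\zeta$ lie in $[1-2\varepsilon,1+2\varepsilon]$, and $\zeta=t+\varepsilon\xi_j+O(\varepsilon^2)$ on $[0,1]$.

When $Z_j<\zeta$, at least $2q+1$ of the rows of $j$ work on it. When $Z_j>\zeta$, at most $2q$ do. With $\beta=1/(2M)$ and $\varepsilon$ small, this gives

$$u_j\ge1+\beta\ \text{ where }Z_j<\zeta,\qquad u_j\le1-\beta\ \text{ where }Z_j>\zeta .$$

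Consider a maximal interval on which $Z_j>\zeta$, beginning at $t_1$. We have $r_j(t_1)\ge1-2\varepsilon$. If $Z_j(t_1)=\zeta(t_1)$, this follows by comparing slopes. Otherwise $t_1=0$, and it follows from $\ln r_j(0)=Z_j(0)-\zeta(0)+O(\varepsilon^2)$.

By (2), $r_j'\ge\beta/4$ throughout the interval. Since $r_j$ is bounded by (11), the interval ends at a finite time $t_2$, where comparing slopes gives $r_j(t_2)\le1+2\varepsilon$. So $|r_j-1|\le2\varepsilon$ on the interval, its length is at most $16\varepsilon/\beta$, and $|Z_j-\zeta|\le64\varepsilon^2/\beta$ on it.

On a maximal interval where $Z_j<\zeta$, we similarly have $r_j(t_1)\le1+2\varepsilon$, and $r_j$ decreases. The interval is bounded, since otherwise (11) would give $r_j(t_1)\ge1+\beta$. At its end $r_j\ge1-2\varepsilon$. Hence $r_j'\le-\beta/4$ throughout, and the same three bounds hold.

Every remaining time is either a limit of points of these intervals or interior to the set where $Z_j=\zeta$. In both cases $Z_j=\zeta$ and $|r_j-1|\le2\varepsilon$ there. This proves (12).

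*Counting phases.* By (12), $z_{A_k}-z_{B_k}=\varepsilon d_k+O(\varepsilon^2)$ on $[0,1]$. For small $\varepsilon$, the function $w_{A_k}-w_{B_k}$ therefore alternates in sign at $K^k+1$ times, so it has at least $K^k$ monotone pieces.

Its derivative is $V_{B_k}e^{-y_{B_k}}-V_{A_k}e^{-y_{A_k}}$. Within a phase both exponents are linear in $t$, so this derivative changes sign at most once. Each phase thus accounts for at most two monotone pieces, and there are at least $K^k/2$ phases. Finally, $m\le2Kn$ and $k=n/2-1$ give the stated inequality. QED

With $K=3$ the example has $5n-8$ resources and needs at least $3^{n/2-1}/2$ phases, compared with at most $n$ for a single resource. No method that lists the phases of an exactly optimal plan can therefore be polynomial in $m$ and $n$ together. For fixed even $n\ge4$, the exponent of $m$ in the worst case lies between $n/2-1$ and $n-1$, and we have not determined it.

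## References

1. Dantzig, G., A. Orden, and P. Wolfe. 1955. The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific J. Math.* **5**, 183-195.
2. Einbu, J. 1984. A finite method for the solution of a multi-resource allocation problem with concave return functions. *Math. Opns. Res.* **9**, 232-243.
3. Megiddo, N. 1974. Optimal flows in networks with multiple sources and sinks. *Math. Programming* **7**, 97-107.
4. Pullan, M. 1995. Forms of optimal solutions for separated continuous linear programs. *SIAM J. Control Optim.* **33**, 1952-1977.
5. Stone, L. 1975. *Theory of Optimal Search.* Academic Press.
6. Washburn, A. 1989. Finite methods for a nonlinear allocation problem. Naval Postgraduate School report NPS55-89-003.
7. Washburn, A. 1995. Finite method for a nonlinear allocation problem. *J. Optim. Theory Appl.* **85**, 705-726.
8. Zadeh, N. 1973. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming* **5**, 255-266.
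9. Zelikin, M., and V. Borisov. 1994. *Theory of Chattering Control.* Birkhäuser.
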